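# When Is the Obstacle Optimal? A Pucci Condition for Nonconvex Variational Problems over Convex Functions

Claude

*Autonomous unpublished manuscript*

This article asks when a smooth, uniformly convex function $\underline u$ of $n\ge2$ variables minimizes $u\mapsto\int_\Omega f(\nabla u)$, with $f$ of class $C^2$, among the convex functions that lie above it and share its boundary values. We show that a pointwise inequality, given by Pucci's operator with constants $1$ and $2$, is always necessary. We then prove that it is sufficient for every $f$ if and only if $n=2$ and the graph of $\underline u$ lies in a quadric. For all other such obstacles, optimality is not a local property of $f$. As an application, we find an exact symmetry-breaking threshold for Newton's resistance with a paraboloid as obstacle.

*Keywords:* Convexity constraint, obstacle, Pucci operator, quadrics, Newton's problem

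## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge 2$, be bounded, open and convex. Let $\underline u$ (the obstacle) be $C^\infty$ near $\overline\Omega$ with $D^2\underline u>0$, and let $f\in C^2(\mathbb R^n)$. We are interested in the problem

$$\inf_{u\in\mathcal A}J(u):=\int_\Omega f(\nabla u)\,dx,\tag{1}$$

where

$$\mathcal A:=\{u\in C^0(\overline\Omega):\ u\text{ is convex},\ u\ge\underline u,\ u=\underline u\text{ on }\partial\Omega\}.\tag{2}$$

Lachand-Robert and Peletier [10] proved that $\underline u$ is a solution when $f$ is concave. In one variable, Carlier [3] showed that the distributions of admissible slopes are exactly the measures below that of the obstacle in the convex order, so that concave functions account for all optimality conditions. The resulting linear program has since been studied in information design [5, 8].

Which integrands make the obstacle optimal in several variables? The earlier results known to us leave this open. The conditions of [1, 11, 14] concern the part of a solution that does not touch the obstacle. Those of McMullen [12] and of Colesanti, Hug and Saorín Gómez [4] characterize monotonicity for *all* pairs of nested convex bodies, which for surface integrals forces the integrand to be convex.

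For a fixed obstacle the answer is different. For a symmetric matrix $M$ with positive and negative parts $M^\pm$, let

$$\mathcal M(M):=2\operatorname{tr}M^+-\operatorname{tr}M^-=\max_{I\le B\le 2I}\operatorname{tr}(BM)$$

be Pucci's maximal operator with constants $1$ and $2$ (see [2]). Our condition is

$$\mathcal M\Big((D^2\underline u)^{1/2}\,D^2f(\nabla\underline u)\,(D^2\underline u)^{1/2}\Big)\le0\quad\text{on }\overline\Omega.\tag{P}$$

It is weaker than concavity. It is stronger than the first-order condition, which requires the trace of the same matrix to be nonpositive.

Section 2 contains the tools, including a quadratic formula for $J$ in the plane. In Section 3, we prove that (P) is necessary, and that it is sufficient when $n=2$ and the graph of $\underline u$ lies in a quadric. In Section 4, we prove that it is insufficient for every other obstacle. Section 5 gives applications.

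## 2. Reformulation of the problem

Fix a bounded open convex set $\Omega'\supset\overline\Omega$ such that $\underline u$ is smooth with $D^2\underline u>0$ near $\overline{\Omega'}$. Set

$$V(p):=\max_{x\in\overline{\Omega'}}\big(p\cdot x-\underline u(x)\big),\qquad G:=\nabla\underline u(\Omega).$$

Near $\overline G$, the function $V$ is smooth and $\nabla V$ is the inverse of $\nabla\underline u$. We write

$$H:=D^2V,\qquad M_f:=H^{-1/2}\,D^2f\,H^{-1/2}.$$

Then (P) reads $\mathcal M(M_f)\le0$ on $\overline G$. We say that (P) holds *strictly* if $\mathcal M(M_f)<0$ on $\overline G$.

Problem (1) and the eigenvalues of $M_f$ are preserved by affine changes of $x$ and by the addition of affine functions to $\underline u$, with $f$ transformed accordingly. We can therefore *normalize* at any point of $\Omega$: this point becomes $0$, and $\underline u(x)=|x|^2/2+O(|x|^3)$.

### 2.1. Preliminaries

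We extend each $u\in\mathcal A$ by $\underline u$ to $\overline{\Omega'}$, and define

$$v(p):=\max_{x\in\overline{\Omega'}}\big(p\cdot x-u(x)\big),\qquad w:=V-v.$$

The function $w$ is nonnegative and Lipschitz.

**Lemma 2.1.** *The extension of $u\in\mathcal A$ is convex, $\partial u(\Omega)\subset G$, and $w=0$ outside $G$. If $v$ is differentiable at $p\in G$, then $x:=\nabla v(p)$ belongs to $\overline\Omega$ and, with $\underline x:=\nabla V(p)$,*

$$\nabla w(p)=\underline x-x,\qquad w(p)=u(x)-\underline u(\underline x)-p\cdot(x-\underline x).\tag{3}$$

**Proof.** Let $\ell$ be an affine function supporting $u|_{\overline\Omega}$ at a point of $\Omega$. The convex function $\underline u-\ell$ is nonpositive at that point and nonnegative on $\partial\Omega$. Hence it is nonnegative outside $\Omega$ and attains its minimum in $\Omega$. So the slope of $\ell$ lies in $G$, and the extension is the supremum of $\underline u$ and of all such $\ell$.

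If $p\notin G$, the maximum defining $V(p)$ is attained outside $\Omega$, so $v(p)=V(p)$. If $p\in G$, then $x$ attains the maximum defining $v(p)$, which gives (3). If $x$ were outside $\overline\Omega$, it would be a local maximizer of $p\cdot x-\underline u(x)$, hence equal to $\underline x\in\Omega$. □

In particular, $\mathcal A$ is uniformly Lipschitz and compact in the uniform norm. Gradients of uniformly convergent convex functions converge almost everywhere, so (1) has a solution.

The next lemma transplants competitors from the paraboloid. For a convex $\beta\in C^1(\mathbb R^n)$ such that $E:=\{\beta\ge|x|^2/2\}$ is compact, put

$$I(F,\beta):=\int_E\big(F(\nabla\beta(x))-F(x)\big)\,dx.$$

**Lemma 2.2.** *Assume that $0\in\Omega$ and that $u\in\mathcal A$ satisfies $u(x)=|x|^2/2+o(|x|^2)$. Take an open ball $B_R\supset E$ centered at $0$. Let $u_\tau:=\max(u,\tau^2\beta(\cdot/\tau))$ in $B_{\tau R}$, and $u_\tau:=u$ elsewhere. Then $u_\tau\in\mathcal A$ for small $\tau>0$. If continuous functions $F_\tau$ converge locally uniformly to $F$, then*

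$$\lim_{\tau\to0}\tau^{-n}\int_\Omega\big(F_\tau(\nabla u_\tau/\tau)-F_\tau(\nabla u/\tau)\big)\,dx=I(F,\beta).$$

**Proof.** For small $\tau$ we have $u_\tau=u$ near $\partial B_{\tau R}$, so $u_\tau$ is convex. The functions $\tau^{-2}u(\tau\,\cdot)$ and $\tau^{-2}u_\tau(\tau\,\cdot)$ converge uniformly on $B_{2R}$ to $|x|^2/2$ and $\max(|x|^2/2,\beta)$. Their gradients therefore converge boundedly and almost everywhere on $B_R$. □

We shall also need to extend integrands while preserving (P).

**Lemma 2.3.** *Let $K=\{g\le0\}\subset G$, where $g\in C^\infty(\mathbb R^n)$ and $\nabla g\ne0$ on $\{g\ge0\}$. If $f$ is smooth near $K$ and $\mathcal M(M_f)<0$ on $K$, then $f|_K$ has a smooth extension to $\mathbb R^n$ that satisfies (P) strictly.*

**Proof.** Extend $f$ smoothly from a neighborhood of $K$. The strict inequality persists on $\overline G\cap\{g\le\delta\}$ for some $\delta>0$. Define $\chi$ by $\chi=0$ on $(-\infty,0]$ and $\chi'(t)=e^{\Lambda t-1/t}$ for $t>0$, so that $\chi''\ge\Lambda\chi'$. Since $\mathcal M$ is sublinear,

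$$\mathcal M(M_{-\chi\circ g})\le-\chi''(g)\,H^{-1}\nabla g\cdot\nabla g+\chi'(g)\,\mathcal M(M_{-g}).$$

For large $\Lambda$ this is negative on $\overline G\cap\{g>0\}$. By sublinearity again, $f-j\,\chi\circ g$ is a suitable extension for large $j$. □

The lemma applies when $K$ is a closed ellipsoid. By the smooth Schoenflies theorem, it also applies to closed smooth Jordan domains in the plane.

### 2.2. The planar problem in the slope variable

The following formula is a form of the classical weak expression for the Hessian determinant.

**Proposition 2.4.** *Let $n=2$ and $S:=\operatorname{cof}D^2f$. For every $u\in\mathcal A$,*

$$J(\underline u)-J(u)=\int_G\Big(w\,S:H+\tfrac12\,S\nabla w\cdot\nabla w\Big)\,dp.\tag{4}$$

**Proof.** We may assume that $f$ has compact support. The images of Lebesgue measure on $\Omega'$ under $\nabla\underline u$ and $\nabla u$ are the Monge–Ampère measures of $V$ and $v$. So the left side of (4) is the integral of $f$ against their difference.

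If $V$ and $v$ are smooth, this difference has density

$$\operatorname{cof}D^2V:D^2w-\tfrac12\operatorname{cof}D^2w:D^2w.$$

Cofactor matrices of Hessians are divergence free. Two integrations by parts therefore give $\int(w\,S:D^2V-\frac12w\,S:D^2w)$, and a third gives (4).

In general, mollify $V$ and $v$ with the same kernel. The Monge–Ampère measures converge weakly [6], the Hessians of the mollifications of $V$ converge uniformly near $\overline G$, and the mollifications of $w$ converge in $W^{1,2}$. So (4) passes to the limit. □

## 3. A necessary and sufficient condition

**Theorem 3.1.** *Let $n\ge2$, and let $\underline u$ be smooth near $\overline\Omega$ with $D^2\underline u>0$.*

1. *If $f\in C^2$ and $\underline u$ solves (1), then (P) holds.*
2. *If $n=2$ and the graph of $\underline u$ over $\Omega$ lies in a quadric of $\mathbb R^3$, then $\underline u$ solves (1) for every $f\in C^2$ satisfying (P).*
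3. *In every other case, there is an $f\in C^\infty(\mathbb R^n)$ satisfying (P) strictly for which $\underline u$ does not solve (1).*

The third statement is proved in Section 4. The first is a special case of a condition on arbitrary solutions.

**Proposition 3.2.** *If $u$ solves (1), then the inequality in (P) holds at every $x_0\in\Omega$ where $u-\underline u=o(|x-x_0|^2)$. In particular, it holds almost everywhere on the contact set $\{u=\underline u\}$.*

**Proof.** Normalize at $x_0$, with $D^2f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Apply Lemma 2.2 to

$$F_\tau(p)=\tau^{-2}\big(f(\tau p)-f(0)-\tau\nabla f(0)\cdot p\big),\qquad\beta(x)=\tfrac12+\tfrac12\sum_i(1-t_i)x_i^2,$$

where $0<t_i\le1$. Here $E=\{\sum t_ix_i^2\le1\}$, and $\int_Ex_i^2=|E|/((n+2)t_i)$. The affine part of $f$ contributes a constant to $J$ on $\mathcal A$, so minimality gives

$$0\le\frac12\sum_i\lambda_i(t_i^2-2t_i)\int_Ex_i^2=-\frac{|E|}{2(n+2)}\sum_i(2-t_i)\lambda_i.$$

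Take $t_i=1$ when $\lambda_i\le0$, and let $t_i\to0$ when $\lambda_i>0$. This proves the first claim.

By Alexandrov's theorem, $u-\underline u$ has a second-order expansion almost everywhere. That expansion vanishes at density points of the contact set, which proves the second claim. □

The second statement of Theorem 3.1 follows from a quantitative estimate.

**Proposition 3.3.** *Let $n=2$, and assume that the graph of $\underline u$ lies in a quadric. For each $u\in\mathcal A$ there is a function $\omega\ge0$ such that, for all $f\in C^2$,*

$$J(u)-J(\underline u)\ge-\int_G\omega\,\mathcal M(M_f)\det H\,dp.\tag{5}$$

*If the quadric is a paraboloid, one can take $\omega=w$.*

**Proof.** Write the quadric as $\{Q=0\}$, where $Q$ is a quadratic polynomial on $\mathbb R^3$ with Hessian $B$. The graph has positive curvature, so it lies in an ellipsoid, an elliptic paraboloid, or one sheet of a two-sheeted hyperboloid. Choose the sign of $Q$ so that $Q\le0$ on the convex region bounded by this surface. For $x\in\overline\Omega$, the point $(x,u(x))$ belongs to the convex hull of the graph of $\underline u$ over $\overline\Omega$. Hence

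$$Q(x,u(x))\le0.\tag{6}$$

For $p\in G$, put $Y:=(\underline x,\underline u(\underline x))$ and $N:=(p,-1)$, and write $\hat z:=(z,p\cdot z)$ for $z\in\mathbb R^2$. Then $\nabla Q(Y)=\mu N$ with $\mu>0$. Differentiating $Q(x,\underline u(x))=0$ twice gives

$$B\hat z\cdot\hat z=\mu\,H^{-1}z\cdot z.$$

If the quadric has a center $O$, set $\alpha:=1$ and $\zeta:=O-Y$. Otherwise, set $\alpha:=0$ and let $\zeta$ be a fixed nonzero vector in $\ker B$. In both cases $\zeta$ is transversal to the quadric, and $B\zeta=-\alpha\mu N$. Since $N\cdot Y=V(p)$, the nowhere vanishing function $\sigma(p):=-N\cdot\zeta$ satisfies

$$\nabla\sigma=-(\zeta_1,\zeta_2),\qquad D^2\sigma=\alpha H.$$

Define

$$\eta:=\nabla w-\frac w\sigma\nabla\sigma,\qquad\omega:=w-\frac{\alpha w^2}{2\sigma}.$$

Let $v$ be differentiable at $p$, and let $X:=(x,u(x))$ with $x=\nabla v(p)$. By (3), the vector $X-Y-(w/\sigma)\zeta$ is orthogonal to $N$ and has horizontal part $-\eta$. Thus $X-Y=(w/\sigma)\zeta-\hat\eta$. Expanding $Q$ at $Y$ and using (6), we obtain

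$$0\ge\frac{Q(X)}\mu=-\omega+\tfrac12H^{-1}\eta\cdot\eta.\tag{7}$$

In particular, $\omega\ge0$.

Next we use Picone's identity

$$S\eta\cdot\eta=S\nabla w\cdot\nabla w-S\nabla\sigma\cdot\nabla(w^2/\sigma).$$

Since $\operatorname{div}(S\nabla\sigma)=\alpha\,S:H$ in the sense of distributions, (4) becomes

$$J(\underline u)-J(u)=\int_G\Big(\omega\,S:H+\tfrac12S\eta\cdot\eta\Big)\,dp.$$

In dimension two we have

$$S:H=\det H\operatorname{tr}M_f,\qquad S\eta\cdot\eta\le\det H\,(\operatorname{tr}M_f^+)\,H^{-1}\eta\cdot\eta.$$

By (7), the integrand is at most $\omega\det H\,(\operatorname{tr}M_f+\operatorname{tr}M_f^+)=\omega\det H\,\mathcal M(M_f)$. □

For a general obstacle, the strict condition still gives local optimality.

**Proposition 3.4.** *If (P) holds strictly, there are $c,\delta>0$ such that*

$$J(u)-J(\underline u)\ge c\int_\Omega(u-\underline u)\quad\text{for all }u\in\mathcal A\text{ with }\|u-\underline u\|_\infty\le\delta.$$

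**Proof.** Put $W:=u-\underline u$, and evaluate $H$ and $M_f$ at $\nabla\underline u(x)$. Given $\varepsilon>0$, choose a smooth symmetric matrix field $B$ near $\overline\Omega$ with

$$M_f^-+\varepsilon I\le H^{-1/2}BH^{-1/2}\le M_f^-+2\varepsilon I.$$

Convexity on $\Omega'$ implies that $\|\nabla W\|_\infty\to0$ as $\delta\to0$. For small $\delta$, Taylor's formula and an integration by parts therefore give

$$J(u)-J(\underline u)\ge-\int W\operatorname{tr}M_f-\frac12\int B\nabla W\cdot\nabla W.$$

Since $W\ge0$, $B\ge0$ and $D^2W\ge-D^2\underline u$ as measures,

$$\int B\nabla W\cdot\nabla W=\frac12\int W^2\partial_{ij}B_{ij}-\int W\,B:D^2W\le\int W\big(C_\varepsilon\delta+\operatorname{tr}M_f^-+2n\varepsilon\big).$$

Now $2\operatorname{tr}M+\operatorname{tr}M^-=\mathcal M(M)$, so

$$J(u)-J(\underline u)\ge-\frac12\int W\big(\mathcal M(M_f)+2n\varepsilon+C_\varepsilon\delta\big).$$

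It remains to choose $\varepsilon$ small, and then $\delta$ small. □

## 4. The remaining obstacles

We now prove the third statement of Theorem 3.1. Both constructions flatten the obstacle across a thin region.

### 4.1. Dimension at least three

**Proposition 4.1.** *If $n\ge3$, there is a smooth $f$ satisfying (P) strictly for which $\underline u$ does not solve (1).*

**Proof.** Normalize at a point of $\Omega$. We use coordinates $(y,z,t)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ for both points and slopes.

Choose a smooth $q:\mathbb R\to\mathbb R$ with $q''$ bounded, $q(0)>0$, $q''(0)>0$, and $q\to-\infty$ at infinity. Put $Q(z,s):=(q(z)-|s|^2)_+$ for $s\in\mathbb R^{n-2}$. Choose a smooth $h(z)>0$, concentrated enough near $0$ that

$$c:=\frac16\iint h\,q''\,Q^{3/2}\,dz\,ds>0,$$

and let $\phi''=h$. For parameters $\varepsilon,\delta\in(0,1)$ and $\Lambda>0$, define

$$F_0:=\phi(z)-y^2h(z)+\tfrac16y^4h''(z)-\varepsilon^3y^2,\qquad F:=F_0+\Lambda(t_1^2-2y^2),$$

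$$\beta:=\tfrac12(z^2+|t|^2)+\tfrac12\varepsilon^2\big(q(z)-\delta^2|t|^2\big).$$

The function $\beta$ is convex for small $\varepsilon$, and $E=\{y^2\le\varepsilon^2(q(z)-\delta^2|t|^2)\}$. For some $R$ depending only on $q$, both $E$ and $\nabla\beta(E)$ lie in the interior of

$$K_0:=\{y^2/\varepsilon^2+z^2+\delta^2|t|^2\le R^2\}.$$

*The energy.* Integrate in $y$ and put $s=\delta t$. The quantity $\delta^{n-2}I(F_0,\beta)$ does not depend on $\delta$, and equals

$$2\varepsilon\iint Q^{1/2}\Big(\frac{\varepsilon^2}2\phi'q'+\frac{\varepsilon^2}3hQ+\frac{\varepsilon^4}8hq'^2-\frac{\varepsilon^4}{30}h''Q^2\Big)dz\,ds+O(\varepsilon^6).$$

The first two terms cancel after an integration by parts. For the last one, use $(Q^{5/2})_{zz}=\frac{15}4Q^{1/2}q'^2+\frac52Q^{3/2}q''$. This yields

$$\delta^{n-2}I(F_0,\beta)=-c\,\varepsilon^5+O(\varepsilon^6).\tag{8}$$

Let $W:=(\beta-|x|^2/2)_+$. Since $W_y=-y$ almost everywhere on $E$, we have $\int_Ey^2=\int W=-\int t_1W_{t_1}$. Consequently

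$$\delta^{n-2}I(t_1^2-2y^2,\beta)=\delta^{n-2}\int_E\big(W_{t_1}^2+2t_1W_{t_1}+2y^2\big)=\delta^{n-2}\int_EW_{t_1}^2=O(\delta^2).\tag{9}$$

*The Hessian.* On the rectangle $|y|\le R\varepsilon$, $|z|\le R$, we have for small $\varepsilon$

$$(F_0)_{zz}>0,\qquad(F_0)_{yy}+2(F_0)_{zz}=\tfrac13y^4h''''-2\varepsilon^3<0.$$

Fix such an $\varepsilon$ for which (8) is also negative. As $\Lambda\to\infty$, the nonzero eigenvalues of $D^2F$ are

$$-4\Lambda+(F_0)_{yy}+O(1/\Lambda),\qquad(F_0)_{zz}+O(1/\Lambda),\qquad2\Lambda.$$

We can thus fix $\Lambda$, independently of $\delta$, so that $\mathcal M(D^2F)<0$ on $K_0$. By (8) and (9), we can then fix $\delta$ so that $I(F,\beta)<0$.

*Conclusion.* Let $f:=\tau^2F(\cdot/\tau)$, and take $u_\tau$ from Lemma 2.2 with $u=\underline u$. For small $\tau$ we have $J(u_\tau)<J(\underline u)$. Since $H(0)=I$, we also have $\mathcal M(M_f)<0$ on $\tau K_0\subset G$. Moreover, on $\{u_\tau>\underline u\}$ the gradients of both functions belong to $\tau K_0$. So modifying $f$ outside $\tau K_0$ by Lemma 2.3 does not change $J(u_\tau)-J(\underline u)$. □

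### 4.2. Surfaces that are not quadrics

Let $n=2$, and regard $H$ as a Riemannian metric on $G$. In this subsection, lengths, orthonormal frames, $\operatorname{div}$ and $d\mathrm{vol}$ refer to $H$, and $\widehat\nabla$ is its Levi-Civita connection. The dot and $\nabla$ keep their Euclidean meaning.

Put $C:=D^3V$. The Christoffel symbols of the first kind are $\frac12C_{ijk}$, so the tensor $R:=\widehat\nabla C$ is totally symmetric:

$$R_{ijkl}=V_{ijkl}-\tfrac12H^{ab}\big(C_{ija}C_{klb}+C_{ika}C_{jlb}+C_{ila}C_{jkb}\big).$$

Differentiating $D^2\underline u(\nabla V)=H^{-1}$ shows that the derivatives of $\underline u$ of orders $2$, $3$ and $4$, at $\nabla V(p)$ and in the direction $H\xi$, are

$$|\xi|_H^2,\qquad-C(\xi,\xi,\xi),\qquad\tfrac32|C(\xi,\xi,\cdot)|_H^2-R(\xi,\xi,\xi,\xi).\tag{10}$$

Given an orthonormal frame $(e,m)$, we denote by $c_j$ and $R_j$ the values of $C$ and $R$ when $j$ arguments equal $e$ and the others equal $m$.

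**Lemma 4.2.** *Let $\gamma:[0,s_0]\to G$ be a smooth embedded arc parametrized by arclength, with frame $(e,m)$, where $e=\gamma'$ and $\widehat\nabla_ee=\kappa m$. Let $k>0$ and $r\ge0$ be smooth on $[0,s_0]$, with $r$ compactly supported in $(0,s_0)$. Define $\theta$ by*

$$2k'/k+3\theta=c_3-\tfrac12c_1,\tag{11}$$

*and set*

$$\begin{aligned}\mathcal E:=\int_0^{s_0}k\Big[&r^5\big(-2\kappa c_0-2R_0+c_0c_2-\tfrac13c_0^2+\tfrac32c_1^2+6\theta^2\big)\\&+r^4r'(15c_1-30\theta)+60\,r^3r'^2\Big]ds.\end{aligned}\tag{12}$$

*If $\mathcal E<0$, there is a smooth $f$ satisfying (P) strictly for which $\underline u$ does not solve (1).*

**Proof.** Near the arc we use the coordinates $p=\gamma(s)+y\,m(s)$.

*Step 1: the integrand.* Any smooth field of symmetric matrices along $\gamma$ is the restriction of a Hessian. Indeed, one integrates along the arc to obtain the gradient and the values, and then prescribes the second derivative in $y$.

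Choose $f_0$ whose Hessian along $\gamma$ has eigenvectors $e,m$ relative to $H$, with eigenvalues $\lambda_1=k/\sqrt{\det H}$ and $\lambda_2=-2\lambda_1$. These eigenvalues are simple, so $\mathcal M(M_{f_0})=2\lambda_1+\lambda_2$ is smooth near the arc. Adding $b(s)y^j$ to $f_0$, with $j\ge3$, changes it by $j(j-1)b(s)y^{j-2}+O(|y|^{j-1})$. Using $j=3$ and then $j=4$, we arrange that

$$\mathcal M(M_{f_0})=O(|y|^3).\tag{13}$$

Extend $(e,m)$ as the eigenframe of $D^2f_0$, and extend $k$ as $\lambda_1\sqrt{\det H}$. Then

$$T:=-\frac{\operatorname{cof}D^2f_0}{\sqrt{\det H}}=k\,(2e\otimes e-m\otimes m)+O(|y|^3),$$

with a smooth remainder. The Euclidean divergence of $\operatorname{cof}D^2f_0$ vanishes, which means that $(\operatorname{div}T)^i=\frac12H^{il}C_{ljk}T^{jk}$. We have $\widehat\nabla_me=(\operatorname{div}e)\,m$ and $\widehat\nabla_mm=-(\operatorname{div}e)\,e$. On the arc, the two components of the equation for $T$ are therefore

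$$2k'+3k\operatorname{div}e=k\big(c_3-\tfrac12c_1\big),\qquad2k\kappa-\operatorname{div}(km)=k\big(c_2-\tfrac12c_0\big).$$

Thus $\operatorname{div}e=\theta$ on the arc, and the derivative of $c_0$ in the direction $m$ is $R_0-3\theta c_1$ there. It follows that, on the arc,

$$\operatorname{div}(kc_0m)=k\big(2\kappa c_0-c_0c_2+\tfrac12c_0^2+R_0-3\theta c_1\big).\tag{14}$$

*Step 2: the competitor.* For small $\varepsilon>0$, let

$$\ell_s(x):=\gamma(s)\cdot x-V(\gamma(s))+\tfrac12\varepsilon^2r(s)^2,\qquad u:=\max\big(\underline u,\max_s\ell_s\big).$$

The inequality $\ell_s\ge\underline u$ holds only within distance $O(\varepsilon)$ of $x_s:=\nabla V(\gamma(s))$, so $u\in\mathcal A$. Moreover,

$$\partial_s\ell_s(x)=e\cdot(x-x_s)+\varepsilon^2rr',\qquad\partial_s^2\ell_s(x)=-1+O(|x-x_s|+\varepsilon^2).$$

Since the arc is embedded, the parameters $s$ with $\ell_s(x)\ge\underline u(x)$ lie in an interval of length $O(\varepsilon)$, on which $s\mapsto\ell_s(x)$ is strictly concave. Hence at most one $s$ satisfies $\ell_s(x)=u(x)$.

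Consider a point $p$ off the arc at which $w>0$ and $v$ is differentiable, and let $x=\nabla v(p)$. Then $p\in\partial u(x)$, which is the convex hull of the gradients of the functions attaining the maximum at $x$. If only some $\ell_s$ attained it, $p$ would be on the arc. If $\underline u$ attained it and $p=\nabla\underline u(x)$, we would have $w(p)=0$. Therefore

$$u(x)=\underline u(x)=\ell_s(x),\qquad p=\gamma(s)+tz,\qquad0<t<1,$$

where $z:=\nabla\underline u(x)-\gamma(s)\ne0$. In particular $r(s)>0$, so $s$ is interior and $\partial_s\ell_s(x)=0$. Since $x=\nabla V(\gamma(s)+z)$, the equations $\underline u(x)=\ell_s(x)$ and $\partial_s\ell_s(x)=0$ give, with coefficients taken at $\gamma(s)$,

$$|z|_H=\varepsilon r+O(\varepsilon^2),\qquad Hz\cdot e+\tfrac12C(z,z,e)=-\varepsilon^2rr'+O(\varepsilon^3).$$

Thus $z=\pm\varepsilon r\,m+O(\varepsilon^2)$.

Define $\rho:=\varepsilon r(s)-|y|$ in our coordinates. At $p$ we have $|y|=t\varepsilon r+O(\varepsilon^2)$ and $\rho=(1-t)\varepsilon r+O(\varepsilon^2)$. By (3),

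$$\nabla w(p)=-(1-t)Hz-\tfrac12(1-t^2)\,C(z,z,\cdot)+O(\varepsilon^3),$$

and therefore

$$\nabla w(p)\cdot e(\gamma(s))=\rho\big(\varepsilon r'-\tfrac12c_1|y|\big)+O(\varepsilon^3).$$

On the arc, the Euclidean derivative of $e$ in the direction $m$ is $(\theta-\frac12c_1)m-\frac12c_2e$. The derivatives of $w$ along the frame at $p$ are consequently

$$w_m=\mp\rho+O(\varepsilon^2),\qquad w_e=\rho\,(\varepsilon r'-\theta|y|)+O(\varepsilon^3).\tag{15}$$

This argument also shows that the open set $\{w>0\}$ lies within $O(\varepsilon)$ of $\gamma(\operatorname{supp}r)$, and that $\rho\ge-O(\varepsilon^2)$ on it. Conversely, we have $v\le V-\frac12\varepsilon^2r^2$ at $\gamma(s)$, and $v\le V$ at $\gamma(s)\pm\varepsilon r\,m$. Convexity of $v$ between these points gives $w\ge\frac12\rho\,(\rho-O(\varepsilon^2))$ where $\rho>0$. So the sets $\{w>0\}$ and $\{\rho>0\}$ have area $O(\varepsilon)$, and differ by a set of area $O(\varepsilon^2)$.

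*Step 3: the energy.* Since $u(x)=\underline u(x)$ at the points considered above, (3), (10) and (15) yield, almost everywhere on $\{w>0\}$,

$$w=\tfrac12(w_m^2+w_e^2)+\tfrac16c_0w_m^3+\tfrac12c_1\rho^2w_e+\tfrac1{24}\big(\tfrac32c_0^2+\tfrac32c_1^2-R_0\big)\rho^4+O(\varepsilon^5).$$

Here the coefficients are taken at $p$. In particular,

$$w^2=\tfrac14\rho^4+O(\varepsilon^5),\qquad\tfrac16c_0w_m^3=\tfrac13c_0ww_m-\tfrac1{18}c_0^2\rho^4+O(\varepsilon^5).$$

Proposition 2.4, applied to $f_0$, now gives

$$\begin{aligned}J(u)-J(\underline u)&=\int k\big(w+w_e^2-\tfrac12w_m^2\big)\,d\mathrm{vol}+O(\varepsilon^6)\\&=\int_{\{w>0\}}k\Big[\tfrac13c_0ww_m+\tfrac1{24}\big(\tfrac16c_0^2+\tfrac32c_1^2-R_0\big)\rho^4+\tfrac12c_1\rho^2w_e+\tfrac32w_e^2\Big]d\mathrm{vol}+O(\varepsilon^6).\end{aligned}$$

The first term integrates to $-\frac16\int w^2\operatorname{div}(kc_0m)\,d\mathrm{vol}$. After this substitution, every term of the integrand is $O(\varepsilon^4)$. With an error $O(\varepsilon^6)$, we may then evaluate the coefficients on the arc, replace $d\mathrm{vol}$ by $ds\,dy$, and integrate over $\{\rho>0\}$. By (14) and (15), the integrand becomes $k$ times

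$$\tfrac1{24}\big(-2\kappa c_0-2R_0+c_0c_2-\tfrac13c_0^2+\tfrac32c_1^2+3\theta c_1\big)\rho^4+\tfrac12c_1\rho^3(\varepsilon r'-\theta|y|)+\tfrac32\rho^2(\varepsilon r'-\theta|y|)^2.$$

Using

$$\int_{|y|<\varepsilon r}\rho^i|y|^j\,dy=\frac{2\,i!\,j!}{(i+j+1)!}(\varepsilon r)^{i+j+1},$$

we see that the two terms in $\theta c_1$ cancel, and we obtain

$$J(u)-J(\underline u)=\frac{\varepsilon^5}{60}\,\mathcal E+O(\varepsilon^6).$$

*Step 4: conclusion.* Replace $f_0$ by $f:=f_0-\varepsilon^{5/2}V$. By (4), this changes $J(u)-J(\underline u)$ by $O(\varepsilon^{11/2})$, so the difference is negative for small $\varepsilon$. Choose a closed smooth Jordan domain $K$ in our coordinate neighborhood, containing $\operatorname{supp}w$ in its interior, on which $y=O(\varepsilon)$. By (13), $\mathcal M(M_f)<0$ on $K$ for small $\varepsilon$. Extend $f|_K$ by Lemma 2.3. By (4), this does not change $J(u)-J(\underline u)$. □

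It remains to find an arc with $\mathcal E<0$. We use a long spiral inside a very small disc, along which the fourth derivatives of the obstacle average out.

**Proposition 4.3.** *If $n=2$ and the graph of $\underline u$ does not lie in a quadric, there is a smooth $f$ satisfying (P) strictly for which $\underline u$ does not solve (1).*

**Proof.** We use the Maschke–Pick–Berwald theorem in the form given in [13]: a connected nondegenerate hypersurface whose cubic form is everywhere divisible by its second fundamental form lies in a quadric. For a graph with the vertical transversal field, these forms are $D^3\underline u$ and $D^2\underline u$. By (10), there is thus a point of $G$ at which the trace-free part of $C$ is nonzero. Normalize so that this point is $0$ and $H(0)=I$.

Put $a:=c_3-3c_1$ and $\tilde a:=c_0-3c_2$, and denote by $\langle\cdot\rangle$ the mean over positively oriented orthonormal frames at $0$. We have

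$$a-i\tilde a=C(e+im,e+im,e+im).$$

So $a$ and $\tilde a$ are third harmonics in the angle of the frame, and $\langle a^2\rangle=\langle\tilde a^2\rangle>0$. The traces $c_1+c_3$ and $c_0+c_2$ are first harmonics. Since $4c_1=(c_1+c_3)-a$ and $4c_0=3(c_0+c_2)+\tilde a$, we get the first two of the following relations:

$$\langle c_1a\rangle=-\tfrac14\langle a^2\rangle,\qquad\langle c_0\tilde a\rangle=\tfrac14\langle a^2\rangle,\qquad\langle R_0\rangle=\langle R_4\rangle=3\langle R_2\rangle.\tag{16}$$

The third holds because the rotational mean of a quartic form is a multiple of $|\xi|^4$.

Given an arc, and a smooth $\chi\ge0$ compactly supported in $(0,s_0)$, choose

$$\theta=-\tfrac12c_1+\tfrac16a,\qquad r=\chi r_0,\qquad r_0'/r_0=-\tfrac12c_1,$$

and determine $k$ from (11), with $k(0)=r_0(0)=1$. Then $Z:=kr_0^5$ satisfies

$$Z'/Z=-\tfrac12c_1+\tfrac14a.\tag{17}$$

Along the arc, $c_1'=R_2+\kappa(c_0-2c_2)$ and $c_3'=R_4+3\kappa c_2$. Hence

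$$-2\kappa c_0=-\big(6c_1+\tfrac43a\big)'+2R_2+\tfrac43R_4.$$

An integration by parts therefore removes the curvature from (12):

$$\mathcal E=\int_0^{s_0}Z\,\big(\chi^5L+\chi^4\chi'L_1+60\chi^3\chi'^2\big)\,ds.$$

Here $L_1$ is a linear combination of $c_1$ and $a$ with constant coefficients, and

$$\begin{aligned}L&=2R_2+\tfrac43R_4-2R_0-\tfrac13c_0\tilde a+\big(6c_1+\tfrac43a\big)\big(-\tfrac12c_1+\tfrac14a\big)+\big(3c_1^2+\tfrac32c_1a+\tfrac16a^2\big)\\&=2R_2+\tfrac43R_4-2R_0-\tfrac13c_0\tilde a+\tfrac73c_1a+\tfrac12a^2.\end{aligned}$$

Thus $\langle L_1\rangle=0$, and (16) gives

$$\langle L\rangle=\big(-\tfrac1{12}-\tfrac7{12}+\tfrac12\big)\langle a^2\rangle=-\tfrac16\langle a^2\rangle<0.$$

Fix $s_0$ and $\chi$. Let $\gamma$ be the initial arc of length $s_0$ of the embedded spiral

$$\vartheta\mapsto\delta(1+\delta^2\vartheta)(\cos\vartheta,\sin\vartheta),\qquad\vartheta\ge0,$$

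with its positively oriented frame. As $\delta\to0$, we have on this arc

$$\gamma=O(\delta),\qquad ds=\delta(1+O(\delta))\,d\vartheta,\qquad e=(-\sin\vartheta,\cos\vartheta)+O(\delta).$$

Every smooth function of the point and the frame therefore converges to its mean $\langle\cdot\rangle$, weakly-$*$ in $L^\infty(0,s_0)$. By (17), $Z\to1$ uniformly. It follows that

$$\lim_{\delta\to0}\mathcal E=\int_0^{s_0}\Big(-\tfrac16\langle a^2\rangle\chi^5+60\chi^3\chi'^2\Big)ds.$$

This limit is negative if $\chi(s)=\chi_0(s/s_0)$, with $\chi_0\not\equiv0$ fixed and $s_0$ large. Lemma 4.2 then applies for small $\delta$. □

This completes the proof of Theorem 3.1.

## 5. Applications and examples

### 5.1. Remarks on locality and on the convex order

Where (P) is insufficient, no other pointwise condition can replace it. This is analogous to Kristensen's theorem [9] on the nonlocality of quasiconvexity, which builds on Šverák's example [15].

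**Proposition 5.1.** *If $f$ is smooth and satisfies (P) strictly, then near each $p_0\in\overline G$ it coincides with a smooth integrand for which $\underline u$ solves (1). Consequently, unless $n=2$ and the graph of $\underline u$ lies in a quadric, optimality of $\underline u$ cannot be characterized by a condition imposed separately on the germ of $f$ at each point of $\overline G$.*

**Proof.** Take $\delta$ from Proposition 3.4, and $\rho>0$ with $3\rho\operatorname{diam}\Omega<\delta$. Let $\psi$ be smooth and convex, equal to zero on $\overline{B_\rho(p_0)}$, and with positive definite Hessian elsewhere. We claim that $f-j\psi$ is a suitable integrand for large $j$.

Set $\Delta(p,p'):=\psi(p)-\psi(p')-\nabla\psi(p')\cdot(p-p')\ge0$. For convex $u$, mollification shows that $\operatorname{div}(\nabla\psi(\nabla u))\ge0$ in the sense of distributions. Testing against $u-\underline u$, as in [3, 10], gives

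$$\int_\Omega\big(\psi(\nabla\underline u)-\psi(\nabla u)\big)\ge\int_\Omega\Delta(\nabla\underline u,\nabla u)\quad\text{for }u\in\mathcal A.$$

If the claim fails, then for arbitrarily large $j$ there is a $u_j\in\mathcal A$ with

$$0\le j\int_\Omega\Delta(\nabla\underline u,\nabla u_j)<J(\underline u)-J(u_j),\tag{18}$$

where $J$ refers to $f$. The right side is bounded. Also, $\Delta$ has a positive lower bound on the pairs in $\overline G\times\overline G$ with $|p-p'|\ge3\rho$. So the measure of $\{|\nabla u_j-\nabla\underline u|\ge3\rho\}$ tends to $0$.

Every uniform limit of a subsequence of $u_j-\underline u$ is therefore $3\rho$-Lipschitz and vanishes on $\partial\Omega$. Hence $\|u_j-\underline u\|_\infty\le\delta$ for large $j$, and Proposition 3.4 contradicts (18). The last assertion follows by applying the first to the integrand in the third statement of Theorem 3.1. □

**Remark.** The description of the admissible slope distributions by the convex order [3, Lemma 2.4] fails for every obstacle considered here, even after taking their closed convex hull. Indeed, Lemma 2.3 and Proposition 5.1 provide an $f$ for which $\underline u$ is optimal, although $D^2f(p_0)\xi\cdot\xi>0$ for some $p_0\in G$ and some $\xi$. Near $p_0$, collapse the distribution of $\nabla\underline u$ onto its barycenters along short segments parallel to $\xi$. The resulting measure is smaller in the convex order, and it gives $f$ a smaller integral than any admissible distribution does.

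### 5.2. Examples

In one variable, symmetric data always admit a symmetric solution [3, Proposition 5.2]. In two variables, Newton's functional is known to break symmetry under a height constraint [1]. For a paraboloid as obstacle, we can locate the onset exactly.

**Proposition 5.2.** *Let $\Omega$ be the disc of radius $R$ centered at $0$, and let*

$$\underline u(x)=\tfrac12|x|^2,\qquad f(p)=\frac1{1+|p|^2}.$$

1. *If $R\le\sqrt{3/5}$, then $\underline u$ is the unique solution of (1).*
2. *If $R>\sqrt{3/5}$, every solution satisfies $u>\underline u$ almost everywhere on $\{\sqrt{3/5}<|x|<R\}$.*
3. *If $\sqrt{3/5}<R\le1$, then $\underline u$ is optimal among radial functions, and no solution of (1) is radial.*

**Proof.** Here $H=I$ and $G=\Omega$. The radial and tangential eigenvalues of $D^2f$ are

$$\lambda_1=\frac{6|p|^2-2}{(1+|p|^2)^3},\qquad\lambda_2=-\frac{2}{(1+|p|^2)^2}.$$

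Both are negative for $|p|^2<1/3$. Elsewhere,

$$\mathcal M(D^2f)=\frac{10|p|^2-6}{(1+|p|^2)^3}.$$

The first statement follows from (5) with $\omega=w$, since $w\equiv0$ only for $u=\underline u$. The second follows from Proposition 3.2.

If $u$ is radial, so is $w$, and the integrand in (4) equals $(\lambda_1+\lambda_2)w+\frac12\lambda_2|\nabla w|^2$. This is nonpositive for $|p|\le1$, because $\lambda_1+\lambda_2=4(|p|^2-1)/(1+|p|^2)^3$. Together with the second statement, this proves the third. □

The same constant governs a closed surface. Let $F\in C^2(\mathbb S^2)$, and for a convex body $K\subset\mathbb R^3$ with outer normal $\nu$, put

$$\Phi(K):=\int_{\partial K}F(\nu)\,d\mathcal H^2.$$

Write $A_F:=\nabla^2F+FI$, where $\nabla^2$ is the spherical Hessian, and let $r_1\ge r_2$ be the eigenvalues of $A_F$. The functional $\Phi$ is monotone under inclusion exactly when $r_2\ge0$ everywhere [4, 12]. Comparison with the ball alone requires less.

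**Proposition 5.3.** *The unit ball $B\subset\mathbb R^3$ maximizes $\Phi$ among the convex bodies it contains if and only if $r_1+2r_2\ge0$ on $\mathbb S^2$.*

**Proof.** For necessity, rotate any given point to the south pole, and vary only a cap around it. This is problem (1) with $f(p)=-F(p,-1)$, where $F$ is extended $1$-homogeneously. At $p=0$ the eigenvalues of $M_f$ are $-r_1$ and $-r_2$, so (P) gives $r_1+2r_2\ge0$.

For sufficiency, we may assume by approximation that $K\subset B$ is smooth with positive curvature. Let $h$ be its support function. The fields $\operatorname{cof}A_h$ and $\operatorname{cof}A_F$ are divergence free on the sphere, the latter in the sense of distributions. The standard integration by parts (see [4, 7]) gives

$$\Phi(K)=\int_{\mathbb S^2}F\det A_h=\frac12\int_{\mathbb S^2}\big(h^2\operatorname{tr}A_F-\operatorname{cof}A_F\nabla h\cdot\nabla h\big).$$

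The point $h\nu+\nabla h$ belongs to $K$, so $1-h^2\ge|\nabla h|^2$. The hypothesis also implies $r_1+r_2\ge0$. Therefore

$$\Phi(B)-\Phi(K)\ge\frac12\int_{\mathbb S^2}\big((1-h^2)(r_1+r_2)+r_2|\nabla h|^2\big)\ge\frac12\int_{\mathbb S^2}(r_1+2r_2)|\nabla h|^2\ge0.\qquad\square$$

## References

[1] F. Brock, V. Ferone, B. Kawohl: A symmetry problem in the calculus of variations, *Calc. Var. Partial Differ. Equ.* 4 (1996) 593–599.

[2] L. A. Caffarelli, X. Cabré: *Fully Nonlinear Elliptic Equations*, Amer. Math. Soc., Providence (1995).

[3] G. Carlier: A necessary and sufficient optimality condition for a class of nonconvex scalar variational problems, *J. Convex Analysis* 11 (2004).

[4] A. Colesanti, D. Hug, E. Saorín Gómez: Monotonicity and concavity of integral functionals involving area measures of convex bodies, arXiv:1602.05994 (2016).

[5] P. Dworczak, G. Martini: The simple economics of optimal persuasion, *J. Polit. Econ.* 127 (2019) 1993–2048.

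[6] C. E. Gutiérrez: *The Monge–Ampère Equation*, Birkhäuser, Boston (2001).

[7] L. Hörmander: *Notions of Convexity*, Birkhäuser, Boston (1994).

[8] A. Kleiner, B. Moldovanu, P. Strack: Extreme points and majorization: economic applications, *Econometrica* 89 (2021) 1557–1593.

[9] J. Kristensen: On the non-locality of quasiconvexity, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 16 (1999) 1–13.

[10] T. Lachand-Robert, M. A. Peletier: Extremal points of a functional on the set of convex functions, *Proc. Amer. Math. Soc.* 127 (1999) 1723–1727.

[11] T. Lachand-Robert, M. A. Peletier: An example of non-convex minimization and an application to Newton's problem of the body of least resistance, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 18 (2001) 179–198.

[12] P. McMullen: Monotone translation invariant valuations on convex bodies, *Arch. Math.* 55 (1990) 595–598.

[13] K. Nomizu, U. Pinkall: Cubic form theorem for affine immersions, *Results Math.* 13 (1988) 338–362.

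[14] A. Plakhov: Method of nose stretching in Newton's problem of minimal resistance, arXiv:2003.06682 (2020).

[15] V. Šverák: Rank-one convexity does not imply quasiconvexity, *Proc. Roy. Soc. Edinburgh Sect. A* 120 (1992) 185–189.
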